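# Sig-Splines on long histories: sharp approximation rates and the order of truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how well signature spline flows approximate Markov transition densities with $\beta$-Hölder logarithm and at least two lags. With $N$ bins, order of truncation $L$ and a history of $t$ observations, the worst-case error is
$$N^{-\min(\beta,1)}+L^{-\beta}+\min(1,t/L^2)^{2\beta},$$
both in the uniform norm of the log-density and in root Kullback–Leibler divergence. We also show that the time-augmented signature of a path with $n$ linear pieces of equal duration spans all polynomials of degree $m$ in the nodes exactly from order $m+n-1$ onwards.

## 1 Introduction

A generative model for time series has to turn a growing history into a law for the next observation. The signature spline flow, or *sig-spline*, of Wiese, Murray and Korn [17] does this with histograms whose logits are linear in the truncated signature of the history. Its calibration is a convex problem. The main theorem of [17] says that, for a history of given length, the transition density of a Markov process with $k$ lags can be approximated in $L^2$ once the order of truncation $L$ and the number of bins $N$ are large enough.

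That theorem gives no bound on $L$ or $N$, and it leaves open how $L$ depends on the length $t$ of the history. The model has about $dN(d+1)^L$ parameters in dimension $d$, so this dependence governs its size. The direct argument recovers each observation linearly at order about $t$ and then multiplies. It reaches accuracy $\varepsilon$ for a $\beta$-Hölder log-density at order $L\approx t\,\varepsilon^{-1/\beta}$, which turns out to be far from optimal.

This paper establishes three properties:

- *Sharp rate*: the order that is necessary and sufficient for accuracy $\varepsilon$ is
$$L\asymp \varepsilon^{-1/\beta}+\sqrt t\,\varepsilon^{-1/(4\beta)},$$
with no logarithmic factors. A longer history does not affect the rate as long as $t\lesssim L^{3/2}$, and it prevents convergence when $t\gtrsim L^2$.
- *Individual processes*: an order proportional to $\sqrt t$ suffices for every continuous transition density. For every positive analytic density whose first coordinate depends on more than the latest observation, the best error is $\exp(-\Theta(L^2/t))$ in the range $\sqrt t\ll L\le t/2$.
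- *Exact representation*: polynomials of degree $m$ in $n$ observations need order exactly $m+n-1$, where the direct argument gives $mn$.

## 2 Related work

Sig-splines combine the spline flows of Durkan et al. [11] with the universality of signatures [8, 13]. The closest result to ours is the qualitative theorem of [17]. Ceylan and Prömel [7] prove that linear functionals of signatures of piecewise linear paths are dense in weighted spaces and in $L^p$. Their rates concern the mesh of the interpolation and not the order of truncation.

Rates in the order of truncation have been obtained in continuous time. Horvath et al. [12] prove an optimal $L^2$ rate for integrals of smooth functions along an Itô diffusion. Abi Jaber et al. [1] treat truncation and discretisation of signature expansions together. Our targets are nonlinear functions of individual past observations, and our bounds are uniform over histories and sharp jointly in $L$ and $t$. Sliding windows [10] and fading memory signatures [2] are ways of discounting the remote past. Our lower bounds measure what is lost without such a device.

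On the algebraic side, Lotter and Preiß [14] describe the linear span of signature tensors of paths with a given number of pieces. Bourdon, Jourdain and Andrès [5] study the linear relations caused by time augmentation, and the count $\binom Lm$ used in the easy half of Theorem 1 appears there.

Several of our tools are borrowed. Controlling the divergence through the log-density is the approach of Barron and Sheu [3]. The lower bounds adapt the polynomial method for the OR function, due to Nisan and Szegedy [15] and Buhrman et al. [6], and use the inequality of Coppersmith and Rivlin [9]. Polynomials of degree $\sqrt n$ that peak at one end of $[0,n]$ are familiar from Borwein, Erdélyi and Kós [4]. For the classical theorems of Jackson and Bernstein we refer to [16].

## 3 Signatures

It is convenient to let time run backwards. Let $\mathcal Y_n$ be the set of continuous paths $Y:[0,n]\to[0,1]^d$ that are affine between consecutive integers and satisfy $Y_n=0$. The *nodes* are $Y_0,\dots,Y_{n-1}$. The node $Y_0$ is the most recent one, and $Y_n$ is the basepoint.

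**Definition 1 (Signature functionals).** Put $Z^0_s=s$ and $Z^a_s=Y^a_s$ for $a\in[d]=\{1,\dots,d\}$. The signature truncated at order $L$, written $\operatorname{Sig}^{(L)}$, consists of the integrals
$$\int_{0<s_1<\dots<s_r<n}dZ^{a_1}_{s_1}\cdots dZ^{a_r}_{s_r},\qquad 0\le r\le L.$$
We write $V_L$ for their linear span, as functions on $\mathcal Y_n$.

Reversing the path or rescaling the time coordinate leaves $V_L$ unchanged. A subset of $[0,n]^r$ defined by inequalities of the form $s_i<s_j$ splits into simplices, up to a null set. This gives the *shuffle rule*: the integral of $dZ^{a_1}_{s_1}\cdots dZ^{a_r}_{s_r}$ over any such set belongs to $V_r$. In particular $V_LV_{L'}\subset V_{L+L'}$. Since $s=\int_0^sdZ^0$ and $Y_s=-\int_s^ndY$, each factor $s$ or $Y_s^a$ in an integrand counts as one further integration.

**Theorem 1 (Exact representation).** *Let $d,m,n\ge1$. The space $V_L$ contains every polynomial of total degree at most $m$ in the nodes if and only if $L\ge m+n-1$.*

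If only the recent nodes matter and a small error is allowed, a much lower order is enough. The following proposition is the main step towards our rates.

**Proposition 1 (Recent nodes).** *Fix $d,k\ge1$ and put $D=d(k+1)$. There is $C=C(d,k)$ with the following property. Let $n>k$, let $m,M\ge1$ be integers with $m\le M^2$, and let $g$ be a polynomial on $\mathbb R^D$ of degree at most $m$ in each variable. Then there are $L\le C(m+\sqrt{nM})$ and $P\in V_L$ such that*
$$\sup_{Y\in\mathcal Y_n}|g(Y_0,\dots,Y_k)-P(Y)|\le Cm^De^{-M}\sup_{[-2,2]^D}|g|.$$

Both results are proved in Appendix A. They rest on the fact that $Y''$ is a measure carried by the integers, so that integration against it selects nodes exactly.

## 4 Linear spline flows

Divide $[0,1]$ into $N$ equal bins, and let $b(y)$ be the index of the bin containing $y$. A vector of logits $h\in\mathbb R^N$ defines the density
$$\pi_h(y)=\frac{N\exp(h_{b(y)})}{\sum_{b=1}^N\exp(h_b)},$$
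whose distribution function is a linear spline.

Let $x=(x_1,\dots,x_t)$ be a history with values in $[0,1]^d$, and let $y\in[0,1]^d$ be the next observation. A *linear spline flow* has the conditional density $\prod_{i=1}^d\pi_{h_i}(y_i)$, where the vector $h_i$ depends on $x$ and on $y_1,\dots,y_{i-1}$. We factor the target in the same way, as $p(y|x)=\prod_ip_i(y_i|y_{<i},x)$. It has *$k$ lags* if it depends on $x$ only through $x_{t-k+1},\dots,x_t$. Such a density defines a target for every $t\ge k$.

## 5 Signature spline flows

We use the basepoint, time and mask augmentations of [17], with equidistant time stamps and with the mask acting on the space coordinates. Thus $\gamma_i(x,y)$ is the piecewise linear path through
$$(0,0),\ (1,x_1),\ \dots,\ (t,x_t),\ \big(t+1,(y_1,\dots,y_{i-1},x_{t,i},\dots,x_{t,d})\big).$$

**Definition 2 (Sig-spline [17]).** A sig-spline $p_\theta$ of order $L$ with $N$ bins is the linear spline flow with logits $h_{i,b}=\langle\theta_{i,b},\operatorname{Sig}^{(L)}(\gamma_i(x,y))\rangle$.

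Read backwards, the space part of $\gamma_i$ lies in $\mathcal Y_{t+1}$. The logits are therefore arbitrary elements of $V_L$, with $n=t+1$.

As in [17], we require accuracy for all histories. For given $t,L,N$, the best errors are
$$E_\infty(p)=\inf_\theta\sup_{x,y}\Big|\log\frac{p(y|x)}{p_\theta(y|x)}\Big|,\qquad E_{\rm KL}(p)=\inf_\theta\sup_x\mathrm{KL}\big(p(\cdot|x),p_\theta(\cdot|x)\big)^{1/2},$$
$$E_2(p)=\inf_\theta\sup_x\|p(\cdot|x)-p_\theta(\cdot|x)\|_{L^2}.$$
The last is the error considered in [17]. The square of the second bounds the optimal value of the adapted KL objective used there for calibration.

For $\beta,B>0$, let $\mathcal P$ be the class of transition densities with $k$ lags such that $\|\log p\|_{C^\beta([0,1]^{d(k+1)})}\le B$. Here $C^\beta$ means that the derivatives up to order $\lceil\beta\rceil-1$ are bounded and the highest ones are Hölder with exponent $\beta+1-\lceil\beta\rceil$. Our main result is the following.

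**Theorem 2 (Sharp universality of Sig-Splines).** *Let $d\ge1$ and $k\ge2$, and put*
$$\rho=N^{-\min(\beta,1)}+L^{-\beta}+\min(1,t/L^2)^{2\beta}.$$
*There are $c,C>0$, depending only on $d,k,\beta,B$, such that for all $t\ge k$ and $L,N\ge1$,*
$$c\rho\le\sup_{p\in\mathcal P}E_\infty(p)\le C\rho,\qquad c\rho\le\sup_{p\in\mathcal P}E_{\rm KL}(p)\le C\rho,$$
$$c\min(\rho,N^{-1/2})\le\sup_{p\in\mathcal P}E_2(p)\le C\rho.$$
*The upper bounds also hold for $k=1$.*

Solving $\rho\lesssim\varepsilon$ gives the size of the model.

**Corollary 1.** *Let $k\ge2$ and let $\varepsilon$ be sufficiently small. Up to constant factors, accuracy $\varepsilon$ over $\mathcal P$, in $E_\infty$ or in $E_{\rm KL}$, requires and is achieved by*
$$N=\varepsilon^{-1/\min(\beta,1)},\qquad L=\varepsilon^{-1/\beta}+\sqrt t\,\varepsilon^{-1/(4\beta)}.$$

The scale $\sqrt t$ also governs each fixed process.

**Theorem 3 (Individual processes).** *Let $p$ have $k$ lags. The constants below may depend on $p$, but not on $t$, $L$ or $N$.*

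1. *Suppose that $x\mapsto p(\cdot|x)$ is continuous into $L^2$. For every $\varepsilon>0$ there are $N_\varepsilon$ and $C_\varepsilon$ such that $E_2(p)<\varepsilon$ whenever $t\ge k$, $N\ge N_\varepsilon$ and $L\ge C_\varepsilon\sqrt t$.*
2. *If $\log p$ is real analytic on a neighbourhood of the cube, then $E_\infty(p)$, $E_{\rm KL}(p)$ and $E_2(p)$ are at most $C\big(N^{-1}+e^{-c\min(L,L^2/t)}\big)$.*
3. *Suppose that $\log p$ is bounded and that the law $p_1(\cdot|x)$ is not a function of $x_t$ alone. Then $E_{\rm KL}(p)\ge ce^{-CL^2/t}$ for all $t\ge4k$, $L\le t/2$ and $N\ge1$.*

**Remark 1 (Continuity).** Part 1 contains the universality theorem of [17]. Continuity is implicit there, and it is necessary: each map $x\mapsto p_\theta(\cdot|x)$ is continuous into $L^2$, and so is any uniform limit of such maps.

**Remark 2 (Scope).** If the model is given only a window of the past, then $t$ is the length of the window. The lower bounds concern the worst history and not an average over histories. The two $L^2$ bounds match when $N\lesssim\rho^{-2}$, which covers the choice in Corollary 1 if $\beta\ge1/2$. For $d=k=1$ the third term of $\rho$ is absent, because $x_t=Y_0\in V_1$.

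## 6 Conclusion

We have replaced qualitative universality of sig-splines by a rate that is sharp in the number of bins, the order of truncation and the length of the history. The model is unchanged, so its calibration remains convex. Two questions are left open:

- *Typical histories*: how much smaller can the order be when the error is averaged under the law of the process?
- *Other clocks*: which non-equidistant time stamps are best when the number of lags is unknown?

## References

[1] E. Abi Jaber, D. Bastide, R. Pécheul, C. Rey. Convergence rates for truncated and discretised signature expansions. arXiv:2611.16087, 2026.

[2] E. Abi Jaber, D. Sotnikov. Exponentially fading memory signature. arXiv:2507.03700, 2025.

[3] A. Barron, C.-H. Sheu. Approximation of density functions by sequences of exponential families. *Ann. Statist.* 19, 1991.

[4] P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* 79, 1999.

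[5] A. Bourdon, B. Jourdain, H. Andrès. Linear independence properties of the signature components of time-augmented stochastic processes. arXiv:2601.10545, 2026.

[6] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

[7] M. Ceylan, D. J. Prömel. Global universality via discrete-time signatures. arXiv:2603.09773, 2026.

[8] K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Ann. of Math.* 65, 1957.

[9] D. Coppersmith, T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23, 1992.

[10] N. Drobac, M. Brégère, J. de Vilmarest, O. Wintenberger. Sliding-window signatures as features for time series forecasting. arXiv:2510.12337, 2025.

[11] C. Durkan, A. Bekasov, I. Murray, G. Papamakarios. Neural spline flows. *NeurIPS*, 2019.

[12] B. Horvath, W. Su, W. Su, B. Wang, R. Zhang. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865, 2026.

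[13] F. Király, H. Oberhauser. Kernels for sequentially ordered data. *JMLR* 20, 2019.

[14] F. Lotter, R. Preiß. Piecewise symmetric tensors. arXiv:2607.04712, 2026.

[15] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.

[16] A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

[17] M. Wiese, P. Murray, R. Korn. Sig-Splines: universal approximation and convex calibration of time series generative models. arXiv:2307.09767, 2023.

## A Proofs

### A.1 Proof of Theorem 1

For an integer $0<v<n$ put $\kappa_v=Y_{v+1}-2Y_v+Y_{v-1}$. We say that $Y$ has a *kink* at $v$ if $\kappa_v\ne0$.

Let $u=(u_1,\dots,u_r)\in[0,n]^r$, and put $u_0=0$ and $u_{r+1}=n$. Consider the following factors, where $1\le l\le r+1$:

- $u_l$ and the coordinates of $Y_0$, each of weight $1$;
- $\int_0^{u_l}s^aY_s^\alpha\,ds$, of weight $a+|\alpha|+1$, where $a\ge0$ is an integer and $\alpha$ is a multi-index.

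An *expression of weight at most $w$* is a linear combination, with constant coefficients, of products of such factors with total weight at most $w$. It is a finite sum of products of $C^1$ functions of the separate variables $u_l$. For $r=0$ it belongs to $V_w$ by the shuffle rule.

**Lemma 1 (Sums over kinks).** *Let $r\ge1$, and let $H$ be an expression of weight at most $w$ that vanishes when $u_1=0$ and when $u_r=n$. Suppose that, for each $1\le l<r$, $H$ is a sum of products of two expressions that both vanish when $u_l=u_{l+1}$. Then for all $a_1,\dots,a_r\in[d]$, the sum over integers*
$$\sum_{0<u_1<\dots<u_r<n}H(u)\,\kappa^{a_1}_{u_1}\cdots\kappa^{a_r}_{u_r}$$
*belongs to $V_w$.*

*Proof.* If $h$ is continuous and piecewise $C^1$ with $h(0)=h(n)=0$, summation by parts gives $\sum_vh(v)\kappa_v=-\int_0^nh'\,dY$.

By the hypotheses and the product rule, $\partial_1\cdots\partial_{l-1}H$ vanishes when $u_l=u_{l-1}$ and when $u_l=u_{l+1}$. As a function of $u_l$, extended by zero outside $[u_{l-1},u_{l+1}]$, it is therefore an admissible $h$. Applying the identity for $l=1,\dots,r$ in turn shows that the sum equals
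$$(-1)^r\int_{0<u_1<\dots<u_r<n}\partial_1\cdots\partial_rH(u)\,dY^{a_1}_{u_1}\cdots dY^{a_r}_{u_r}.$$
Each derivative removes one integration from $H$, and each $dY$ adds one. The shuffle rule finishes the proof. ∎

We also need Lagrange polynomials on a discrete simplex. For $J=\{J_1<\dots<J_r\}\subset[K]$ and $J_0=0$, put
$$\ell^K_J(u)=\binom{K-u_r}{K-J_r}\prod_{l=1}^r\binom{u_l-u_{l-1}-1}{J_l-J_{l-1}-1},\qquad\ell^K_\emptyset=1.\tag{1}$$
This polynomial has degree at most $K-r$. For integers $0<u_1<\dots<u_r\le K$, the upper entries are nonnegative and have the same sum as the lower entries. At such points $\ell_J^K(u)$ is therefore $1$ if $u=J$ and $0$ otherwise.

**Sufficiency.** All functions involved are polynomials in the nodes, so we may let the nodes range over $\mathbb R^d$. Suppose that $F$ has degree at most $m$ and vanishes on all paths with fewer than $r$ kinks. We construct $P\in V_{m+n-1}$, of degree at most $m$ in the nodes, such that $F-P$ vanishes on all paths with at most $r$ kinks. Doing this for $r=0,\dots,n-1$ proves sufficiency.

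A path without kinks is a linear function of $Y_0$. For $r=0$ we can therefore take a polynomial in $Y_0$, which lies in $V_m$.

Let $r\ge1$ and $J\subset[n-1]$ with $|J|=r$. The paths with no kink outside $J$ form a vector space. Both $(Y_0,Y_{J_1},\dots,Y_{J_r})$ and $(Y_0,\kappa_{J_1},\dots,\kappa_{J_r})$ are linear coordinates on it. On this space $F$ vanishes whenever one of the vectors $\kappa_{J_l}$ does, so
$$F=\sum_{a\in[d]^r}\kappa_{J_1}^{a_1}\cdots\kappa_{J_r}^{a_r}\,F_{J,a}(Y_0,Y_{J_1},\dots,Y_{J_r}),\qquad\deg F_{J,a}\le m-r.$$
If $r>m$, all the $F_{J,a}$ are zero. On the same space,
$$(Y_{J_l}-Y_{J_{l-1}})^\alpha=\frac{|\alpha|+1}{J_l-J_{l-1}}\int_{J_{l-1}}^{J_l}(Y_s-Y_{J_{l-1}})^\alpha\,ds.$$
Use this identity to eliminate $Y_{J_r},\dots,Y_{J_1}$, in that order. We obtain $F_{J,a}=I_{J,a}(J)$, where
$$I_{J,a}(u)=\int_{\prod_{l=1}^r[u_{l-1},u_l]}G_{J,a}(Y_0,Y_{s_1},\dots,Y_{s_r})\,ds$$
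and $G_{J,a}$ is a polynomial of degree at most $m-r$. With $J_{r+1}=n$, define on all paths
$$H_{J,a}(u)=\ell_J^{n-1}(u)\,I_{J,a}(u)\prod_{l=1}^r\frac{u_{l+1}-u_l}{J_{l+1}-J_l},\qquad P=\sum_{J,a}\ \sum_{0<u_1<\dots<u_r<n}H_{J,a}(u)\prod_{l=1}^r\kappa_{u_l}^{a_l}.$$

The weight of $H_{J,a}$ is at most $(n-1-r)+m+r=m+n-1$. The factor $I_{J,a}$ vanishes when $u_l=u_{l+1}$ for some $0\le l<r$, and the product of gaps does so for $1\le l\le r$. Lemma 1 gives $P\in V_{m+n-1}$.

The degree of $P$ in the nodes is at most $m$, and $P$ vanishes on paths with fewer than $r$ kinks. On a path whose set of kinks $J'$ has size $r$, only the terms with $u=J=J'$ contribute, and they sum to $F$.

**Necessity.** Restrict to paths that move only in the first coordinate. A signature coordinate with $j$ space letters is homogeneous of degree $j$ in the nodes. If $j=m$ and the word has length at most $L$, integrating out the time letters gives
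$$\int_{s_1<\dots<s_m}Q(s_1,\dots,s_m)\,dY_{s_1}\cdots dY_{s_m},\qquad\deg Q\le L-m.$$
These functions span a space of dimension at most $\binom Lm$. The homogeneous polynomials of degree $m$ in $n$ variables form a space of dimension $\binom{m+n-1}m$. Hence $L\ge m+n-1$. ∎

### A.2 Proof of Proposition 1

Let $T_m$ be the Chebyshev polynomial of degree $m$. It suffices to prove the following scalar statement.

**Lemma 2.** *Let $d=1$, $0\le j\le k<n$, $M\ge1$ and $0\le m\le M^2$, and put $f(x)=T_m(x/2)$. There are $L\le m+C(k)\sqrt{nM}$ and $P\in V_L$ with $|f(Y_j)-P(Y)|\le e^{-M}$ on $\mathcal Y_n$.*

Indeed, the tensor Chebyshev expansion of $g$ on $[-2,2]^D$ has $(m+1)^D$ terms, with coefficients bounded by $2^D\sup|g|$. Replace each of the $D$ factors of each term by its approximant from Lemma 2. This changes the product by at most $D2^De^{-M}$, and the new product has order at most $D(m+C\sqrt{nM})$.

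*Proof of Lemma 2.* Constants depend only on $k$. The cases $j=0$ and $m=0$ are trivial. Replacing $M$ by $4kM$, we may assume $M\ge4k$. Put $K=10^4M$. If $n\le K$, Theorem 1 gives an exact representation at order $m+n-1\le m+100\sqrt{nM}$. So assume $n>K$.

We first express $f(Y_j)$ through the path up to a real time $\sigma\in[M,K]$, and then average over $\sigma$ with a polynomial weight. Write $\kappa_S=\prod_{v\in S}\kappa_v$, and note that $|\kappa_v|\le2$. For $\sigma\ge0$ put $\Lambda=2+\sigma/M$. Since $M^q/q!\le e^M$,
$$(\sigma+K)^q/q!\le\Lambda^{CM}\qquad(0\le q\le K).\tag{2}$$

We also need
$$|f^{(q)}(x+z)|\le(eM^2)^qe^{M^2|z|}\qquad(x\in[0,1],\ z\in\mathbb C,\ q\ge0).\tag{3}$$
To see this, let $(x+z)/2$ lie on the ellipse with foci $\pm1$ and semi-axes $\cosh\eta$, $\sinh\eta$. Then $|f(x+z)|\le e^{m\eta}$. The filled ellipse contains the point $1$ and the disc of radius $\eta$ about $0$. By convexity it contains the disc of radius $\eta/2$ about $x/2$, so $\eta\le|z|$. This proves (3) for $q=0$. Cauchy's estimate with radius $q/M^2$ gives the general case.

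**Step 1: a Newton expansion over kinks.** Let $y$ be an integer with $0\le y<j\le z$. Comparing $Y$ with its chord over $[y,z]$ gives
$$Y_j=\lambda_{y,z}-\sum_{y<v<z}G_{y,z}(v)\kappa_v,\tag{4}$$
where $v$ runs over integers and
$$\lambda_{y,z}=Y_y+\frac{j-y}{z-y}(Y_z-Y_y),\qquad G_{y,z}(v)=\frac{(\min(v,j)-y)(z-\max(v,j))}{z-y}.$$

A *chain* $(v_1,\dots,v_r)$, with $r\ge0$, is formed as follows. Start with $(y,z)=(0,\sigma)$. At step $i$, choose an integer $v_i\in(y,z)$, and let it replace $y$ if $v_i<j$ and $z$ otherwise. Thus chains are the sequences of distinct integers in $(0,\sigma)$ whose entries below $j$ increase and whose other entries decrease. Let $\lambda_i$ be the value of $\lambda_{y,z}$ after $i$ steps. Let $G_i$ be $G_{y,z}(v_i)$ for the interval in force before step $i$.

Divided differences satisfy
$$f[\lambda_0,\dots,\lambda_{i-1},Y_j]=f[\lambda_0,\dots,\lambda_i]+(Y_j-\lambda_i)f[\lambda_0,\dots,\lambda_i,Y_j].$$
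Insert (4) and iterate. The process stops when the interval contains no integer, and yields
$$f(Y_j)=\sum_{\text{chains}}f[\lambda_0,\dots,\lambda_r]\prod_{i=1}^r(-G_i\kappa_{v_i})=\sum_{S\subset[K]\cap(0,\sigma)}\kappa_SF_S\qquad(M\le\sigma\le K).\tag{5}$$
Here $F_S$ collects the chains whose set of entries is $S$. There are at most $2^K$ of them.

From now on, regard the arguments $Y_0$, $Y_\sigma$ and $(Y_v)_{v\in S}$ of $F_S$ as independent variables in $[0,1]$. The same formula then defines $F_S$ for every $S\subset[K]$. It is a polynomial of degree at most $m$ in these variables. Its coefficients are holomorphic in $\sigma$ on the disc
$$\mathcal D=\{\sigma\in\mathbb C:|\sigma-K|\le K-M/2\},$$
because $|\sigma-y|\ge M/4\ge k$ there for $0\le y\le k$. With $\partial_A=\prod_{v\in A}\partial/\partial Y_v$, we claim that
$$|\partial_AF_S|\le e^{CM}\qquad(A\subset S,\ \sigma\in\mathcal D).\tag{6}$$

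Fix a chain, and let $w_1<\dots<w_q$ be its entries that are at least $j$. Then $r-k\le q\le r\le K$, and $w_l-y\ge l$ for every integer $y<j$. For $2\le l\le q$, the step that chooses $w_{l-1}$ has $z=w_l$, so it satisfies $|G_i|\le k(w_l-w_{l-1})/l$. There are at most $k$ other steps, and they satisfy $|G_i|\le C$. A product of positive integers with sum at most $K$ is at most $2^K$. Hence
$$\prod_i|G_i|\le e^{CM}/q!.\tag{7}$$

The Hermite–Genocchi formula reads $f[\lambda_0,\dots,\lambda_r]=\int f^{(r)}(\sum_i\tau_i\lambda_i)\,d\tau$, where the integral is over the standard simplex, of mass $1/r!$. Every $\lambda_i$ is within $4k/M$ of $[0,1]$, and so is every convex combination of them. The exponential factor in (3) is therefore at most $e^{4kM}$.

Differentiation in $Y_v$ raises the order of the derivative of $f$ by one and produces the factor $\sum_i\tau_i\,\partial\lambda_i/\partial Y_v$. For $v<j$ this factor has modulus at most $2$. For $v=w_l$ its modulus is at most $(k/l)\sum_{i\in I_l}\tau_i$, where $I_l$ is the set of indices $i$ such that $z=w_l$ after $i$ steps. The sets $I_l$ are disjoint, and each has at most $k$ elements.

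Suppose that $A$ contains $a$ of the $w_l$. The product of the corresponding numbers $1/l$ is at most $1/a!$. A product of $a$ distinct $\tau_i$ has integral $1/(r+a)!\le1/(q!\,a!)$. Since $r+|A|\le q+a+2k$, we get
$$|\partial_Af[\lambda_0,\dots,\lambda_r]|\le e^{CM}\frac{M^{2(q+a)}}{q!\,(a!)^2}.$$
By (7), the contribution of the chain is at most $e^{CM}(M^q/q!)^2(M^a/a!)^2\le e^{(C+4)M}$. This proves (6).

**Step 2: polynomial dependence on $\sigma$.** Let $\tilde F_S$ be the Taylor polynomial of $F_S$ in $\sigma$ about $K$, of degree $C_1M$. The independent variable $Y_\sigma$ is held fixed in this expansion. On $[M,K]$, the ratio $|\sigma-K|/(K-M/2)$ is bounded by an absolute constant smaller than $1$. Also $\sum_S|\kappa_S|\le3^K$. For a large enough integer $C_1$, Cauchy's estimates together with (5) and (6) give
$$\Big|f(Y_j)-\sum_{S\subset[K]\cap(0,\sigma)}\kappa_S\tilde F_S\Big|\le\tfrac12e^{-M}\qquad(M\le\sigma\le K).\tag{8}$$
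For every $\sigma\ge0$ the same ratio is at most $\Lambda$, so
$$|\partial_A\tilde F_S|\le\Lambda^{CM}\qquad(A\subset S,\ \sigma\ge0).\tag{9}$$

**Step 3: replacing node values by integrals.** Lemma 1 does not allow factors $Y_{u_l}$, so we remove them. Let $y<z$ be integers. Put $h=z-y$, $\zeta(s)=6(s-y)(z-s)/h^3$ and $\vartheta_v=\int_v^z\zeta$. For $y\le v\le z$ we have $\vartheta_v\in[0,1]$, and $\vartheta_y=1$. For any polynomial $g$ of one variable,
$$hg(Y_z)=\int_y^z\big(g(Y_s)+(s-y)g'(Y_s)Y'_s\big)\,ds.$$
For almost every $s\in(y,z)$,
$$Y_s'=\int_y^z\zeta Y'+\sum_{y<v<z}\kappa_v(\mathbf 1_{v<s}-\vartheta_v).$$
Since $\int\zeta Y'=-\int\zeta'Y$, we obtain
$$g(Y_z)=\mathcal R_{y,z}g+\sum_{y<v<z}\kappa_v\mathcal R_{y,v,z}g,\tag{10}$$
where
$$\mathcal R_{y,z}g=\frac1h\int_y^zg(Y_s)\,ds+\frac6{h^4}\int_y^z(2s-y-z)Y_s\,ds\int_y^z(s-y)g'(Y_s)\,ds,$$
$$\mathcal R_{y,v,z}g=\frac1h\int_v^z(s-y)g'(Y_s)\,ds-\frac{\vartheta_v}h\int_y^z(s-y)g'(Y_s)\,ds.$$

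In each monomial of $\tilde F_S$, apply (10) to the power of $Y_z$ for every $z\in S$, with $y$ the predecessor of $z$ in $S\cup\{0\}$. This gives
$$\kappa_S\tilde F_S=\sum_J\kappa_JH_{S,J}(\sigma,J).\tag{11}$$
Here $J$ runs over the sets obtained from $S$ by adding at most one integer in each gap $(y,z)$. In particular, $J\subset(0,\sigma)$ if and only if $S\subset(0,\sigma)$.

Let $r=|J|$. Define $H_{S,J}(\sigma,u)$ by replacing $J_l$ with $u_l$ wherever it occurs as $y$, $v$ or $z$ in the limits and integrands above. The numbers $h$ and $\vartheta_v$, and the coefficients of $\tilde F_S$, keep their original values. Each operator adds at most $4$ to the weight. So $H_{S,J}(\sigma,u)$ is a sum of terms $\sigma^aY_\sigma^{a'}E(u)$, where $E$ is an expression and
$$a+a'+\operatorname{weight}(E)\le m+C_1M+4K.\tag{12}$$

Now let $0<u_1<\dots<u_r<\sigma\le n$, with the $u_l$ integers. Each modified operator has the form $g\mapsto\int g\,d\mu_0+\int g'\,d\mu_1$ for signed measures $\mu_0,\mu_1$ on $[0,1]$. Their total variations sum to at most $3\delta^4$, where $\delta\ge1$ is the new length of the gap. These lengths have sum at most $\sigma$, so their product is at most $\sigma^{|S|}/|S|!$. By (2) and (9),
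$$|H_{S,J}(\sigma,u)|\le\Lambda^{CM}.\tag{13}$$

**Step 4: interpolating the positions.** Put $\Gamma(u)=u_1\prod_{l=1}^{r-1}(u_{l+1}-u_l)^2$, with $\Gamma=1$ if $r=0$. For $0\le\sigma\le n$ define
$$Q(\sigma)=\sum_{S\subset[K]}\sum_J\ \sum_{0<u_1<\dots<u_r<\sigma}\ell^K_J(u)\frac{\Gamma(u)}{\Gamma(J)}H_{S,J}(\sigma,u)\,\kappa_{u_1}\cdots\kappa_{u_r},$$
where the inner sum is over integers. If $\sigma\le K$, only $u=J$ contributes. Thus (8) and (11) give
$$|Q(\sigma)-f(Y_j)|\le\tfrac12e^{-M}\qquad(M\le\sigma\le K).\tag{14}$$

For general $\sigma$ there are at most $4^K$ pairs $(S,J)$, and at most $\sigma^r/r!$ tuples $u$ for each pair. We have $\Gamma(J)\ge1$ and $\Gamma(u)\le(\sigma^r/r!)^2$. For $r\ge1$, formula (1) and Vandermonde's identity give
$$|\ell_J^K(u)|\le\frac{(\sigma+K)^{K-J_r}}{(K-J_r)!}\cdot\frac{\sigma^{J_r-r}}{(J_r-r)!}.$$
By (2) and (13), there is a constant $C_2$ such that
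$$|Q(\sigma)|\le\Lambda^{C_2M}\qquad(0\le\sigma\le n).\tag{15}$$

**Step 5: averaging over $\sigma$.** Put $U=100M$ and $\nu=\lceil\sqrt{n/U}\rceil\le2\sqrt{n/U}$. The formula
$$\varphi(n\sin^2\xi)=\Big(\frac{\sin\nu\xi}{\nu\sin\xi}\Big)^2,\qquad0\le\xi\le\pi/2,$$
defines a polynomial $\varphi$ of degree $\nu-1$. It satisfies $0\le\varphi(\sigma)\le\min(1,U/\sigma)$ on $[0,n]$. If $\sigma\le U/4$, then $\nu\xi\le\pi/2$ and so $\varphi(\sigma)\ge4/\pi^2$.

Let $\chi(\sigma)=50(\sigma/U)\varphi(\sigma)^2$. Then $\chi\ge1$ on $[U/8,U/4]$. On $[0,n]\setminus[M,K]$ we have
$$0\le\chi(\sigma)\le50\min(\sigma/U,U/\sigma)\le\Lambda^{-1/14}.$$
Put $\omega=\chi^{C_3M}/\int_0^n\chi^{C_3M}$, whose denominator is at least $1$. For a large enough integer $C_3$,
$$\int_{[0,n]\setminus[M,K]}\omega\,(1+\Lambda^{C_2M})\,d\sigma\le2\int_0^\infty\Lambda^{-(C_3/14-C_2)M}\,d\sigma\le\tfrac12e^{-M}.$$
Moreover $\deg\omega\le2C_3M\nu\le C\sqrt{nM}$.

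Set $P=\int_0^n\omega Q\,d\sigma$. By (14), (15) and $|f(Y_j)|\le1$, we have $|P-f(Y_j)|\le e^{-M}$. After interchanging sums and integral, $P$ is a sum over pairs $(S,J)$ of sums over kinks, with
$$H(u)=\ell_J^K(u)\frac{\Gamma(u)}{\Gamma(J)}\int_{u_r}^n\omega(\sigma)H_{S,J}(\sigma,u)\,d\sigma.$$
By (12), $H$ is an expression of weight at most $m+CM+\deg\omega\le m+C\sqrt{nM}$. For $r\ge1$, the integral vanishes at $u_r=n$, and $\Gamma$ supplies the other vanishing conditions of Lemma 1. For $r=0$ no condition is needed. Hence $P\in V_L$ for some $L\le m+C\sqrt{nM}$. ∎

### A.3 Proof of Theorem 2

We begin by comparing the errors. Let $p_{\theta,1}=\pi_{h_1}$ be the first marginal of $p_\theta$, and put
$$\mathcal E(p)=\inf_\theta\sup_x\int_0^1|\log p_1(y|x)-\log p_{\theta,1}(y|x)|\,dy.$$

**Lemma 3.** *If $|\log p|\le B$, then, with constants depending only on $B$,*
$$c\min(\mathcal E(p),1)\le E_{\rm KL}(p)\le CE_\infty(p),\qquad c\min(\mathcal E(p),N^{-1/2})\le E_2(p)\le CE_\infty(p).$$

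*Proof.* With $r=\log(p/p_\theta)$ we have $\mathrm{KL}=\int p\,(e^{-r}-1+r)$. The choice $\theta=0$ gives $|r|\le B$, so only parameters with $|r|\le B$ matter in $E_\infty$. For these, $e^{-r}-1+r\le Cr^2$ and $|p-p_\theta|\le C|r|$. This proves the upper bounds.

Passing to first marginals increases neither the divergence nor the $L^2$ distance. Now let $r=\log(p_1/p_{\theta,1})$. Since $p_1\ge e^{-B}$ and $e^{-r}-1+r\ge\frac13\min(r^2,|r|)$, we get $\int|r|\le C(\sqrt{\mathrm{KL}}+\mathrm{KL})$. If the $L^2$ distance is at most $\frac12e^{-B}N^{-1/2}$, then the step function $p_{\theta,1}$ is at least $\frac12e^{-B}$ on every bin. In that case $|r|\le2e^B|p_1-p_{\theta,1}|$. Both lower bounds follow. ∎

It remains to show that $E_\infty(p)\le C\rho$ on $\mathcal P$ and that $\sup_{\mathcal P}\mathcal E\ge c\rho$.

**Upper bound.** The marginals of $p$ are bounded in $C^\beta$ and bounded below by $e^{-B}$, so $\|\log p_i\|_{C^\beta}\le C$. Let $g_{i,b}$ be $\log p_i$ with $y_i$ fixed at the midpoint of bin $b$. It is a function of the nodes $Y_0,\dots,Y_k$ of the reversed path $\gamma_i$.

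Put $m=\lfloor c_0\min(L,L^4/t^2)\rfloor$ for a small constant $c_0\le1$. If $m=0$, then $\rho\ge c$ and $\theta=0$ suffices. Otherwise extend $g_{i,b}$ to $[-2,2]^D$ with comparable Hölder norm. Jackson's theorem gives a polynomial of degree at most $m$ in each variable that is within $Cm^{-\beta}$ of the extension on this cube. Apply Proposition 1 to this polynomial with $M=\lceil\sqrt m\rceil$. We obtain a logit $h_{i,b}$ with
$$|h_{i,b}-g_{i,b}|\le Cm^{-\beta}+Cm^De^{-\sqrt m}\le Cm^{-\beta}\le C\rho.$$
Its order is at most $C(m+\sqrt t\,m^{1/4})\le C(c_0+c_0^{1/4})L$, which is at most $L$ if $c_0$ is small.

Within a bin, $\log p_i$ varies by at most $CN^{-\min(\beta,1)}$. Hence $|h_{i,b(y_i)}-\log p_i|\le\delta$ everywhere, with $\delta=C\rho$. The normalising integral $\int_0^1\exp(h_{i,b(y_i)})\,dy_i$ then lies in $[e^{-\delta},e^\delta]$. Summing over $i$ gives $E_\infty(p)\le2d\delta$.

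**Lower bound.** We use the theorem of Coppersmith and Rivlin [9]: there is an absolute constant $C$ such that a real polynomial of degree at most $L\le T$ that is bounded by $1$ in modulus at $0,1,\dots,T$ is bounded by $Ce^{CL^2/T}$ on $[0,T]$. Write $z=T\sin^2\xi$ with $\xi$ complex, and note that $|\operatorname{Im}\xi|\le|\sin\xi|$. Bernstein's growth lemma then shows that every such polynomial $q$ satisfies
$$|q(z)|\le C\exp\big(CL^2/T+2L\sqrt{|z|/T}\big)\qquad(z\in\mathbb C).\tag{16}$$

We also use the following observation. If $\psi$ is bounded and $\int_0^1\psi=0$, then
$$P_\theta(x)=\int_0^1\psi(y)\log p_{\theta,1}(y|x)\,dy\tag{17}$$
is a linear functional of $\operatorname{Sig}^{(L)}(\gamma_1)$, because the normalising constant drops out.

It suffices to treat the three terms of $\rho$ separately. In each example, $y_2,\dots,y_d$ are uniform and independent of everything else. A small constant $c$ ensures that $p\in\mathcal P$.

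*The term in $N$.* Take $p_1(y)\propto e^{cy}$ if $\beta\ge1$, and $p_1(y)\propto\exp(cN^{-\beta}\cos2\pi Ny)$ if $\beta<1$. The $L^1$ distance from $\log p_1$ to the functions that are constant on bins is at least a constant times $N^{-\min(\beta,1)}$.

For the other two terms, take $p_1(y|x)\propto\exp(g(x)(y-\frac12))$ with $\|g\|_{C^\beta}$ small. The log-normaliser is a smooth function of $g$ that vanishes at $0$, so $p\in\mathcal P$. With $\psi(y)=12(y-\frac12)$ we have $\int\psi\log p_1=g$. Therefore
$$6\,\mathcal E(p)\ge\inf_\theta\sup_x|g(x)-P_\theta(x)|.\tag{18}$$
Below, $e_0$ is the time direction and $e_1$ is the first space direction.

*The term $L^{-\beta}$.* Let $g(x)=cL^{-\beta}\cos((L+1)\pi x_{t,1})$. On the histories $(0,\dots,0,ae_1)$ with $0\le a\le1$, the functional $P_\theta$ is a polynomial in $a$ of degree at most $L$. The function $g$ alternates between $\pm cL^{-\beta}$ at $L+2$ points. So the right side of (18) is at least $cL^{-\beta}$.

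*The term in $t$.* Put $R=\lceil A(1+L^2/t)\rceil$ for a large absolute constant $A\ge4$. If $R>t$, then $t\le CL$. In that case $\min(1,t/L^2)^{2\beta}\le(t/L^2)^\beta\le CL^{-\beta}$, and the previous example suffices.

Assume $R\le t$, so that $L\le t/2\le t-1$. The points $1-1/s$ for $1\le s\le R$ are more than $R^{-2}$ apart. Using disjoint smooth bumps, choose $g$ as a function of $x_{t-1,1}$ with small $C^\beta$ norm such that
$$|g|\le\eta:=cR^{-2\beta},\qquad g(1-1/s)=(-1)^s\eta\quad(1\le s\le R).$$
This is where $k\ge2$ is used.

For $1\le s\le t$, consider the history that stays at $0$ until time $t-s$ and then rises linearly to $e_1$ at time $t$. It has $x_{t-1,1}=1-1/s$. By Chen's identity, the signature of $\gamma_1$ is
$$\exp((t-s)e_0)\otimes\exp(se_0+e_1)\otimes\exp(e_0).$$
On these histories $P_\theta$ is therefore a polynomial $q(s)$ of degree at most $L$.

Suppose that $\sup_x|g-P_\theta|\le\eta/2$. Then $|q|\le3\eta/2$ at $1,\dots,t$, we have $|q(1)|\ge\eta/2$, and $q$ has at least $R-1$ zeros in $(1,R)$. Apply Jensen's formula on the disc of radius $2R$ about $1$, and use (16) with $T=t-1$. Since $L^2/T\le2R/A$,
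$$(R-1)\log2\le C+CL^2/T+2L\sqrt{2R/T}\le C+2CR/A+4R/\sqrt A.$$
As $R\ge A$, this is false for large $A$. By (18), $\mathcal E(p)\ge\eta/12$, which is at least a constant times $\min(1,t/L^2)^{2\beta}$. ∎

### A.4 Proof of Theorem 3

**Part 1.** Cover $[0,1]^{dk}$ by finitely many relatively open sets on each of which $p(\cdot|x)$ varies by at most $\varepsilon/4$ in $L^2$. For each set, choose a smooth, strictly positive density on $[0,1]^d$ within $\varepsilon/4$ of one of these values. Combine the chosen densities by a smooth partition of unity in $x$. The result $\tilde p$ is within $\varepsilon/2$ of $p$ for every history, and it belongs to $\mathcal P$ for $\beta=1$ and some $B$. For $N\ge N_\varepsilon$ and $L\ge C_\varepsilon\sqrt t$, Theorem 2 gives
$$E_2(\tilde p)\le C(N_\varepsilon^{-1}+C_\varepsilon^{-1}+C_\varepsilon^{-4}).$$
This is less than $\varepsilon/2$ for large $N_\varepsilon$ and $C_\varepsilon$.

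**Part 2.** The functions $g_{i,b}$ of Section A.3 extend holomorphically, with a common bound, to a fixed complex neighbourhood of $[0,1]^D$. Their Chebyshev series on $[0,1]^D$, truncated at degree $m\ge1$ in each variable, have error at most $Ce^{-cm}$. The truncated series are bounded by $e^{Cm}$ on $[-2,2]^D$.

Apply Proposition 1 with $M=Am$ for a large integer $A$. This gives logits of order at most $C(m+\sqrt{tm})$ and error at most $Ce^{-cm}$. Take $m=\lfloor c_0\min(L,L^2/t)\rfloor$, with $\theta=0$ if $m=0$. The conclusion follows as in the upper bound of Theorem 2, together with Lemma 3.

**Part 3.** By hypothesis there is a block $a=(a_1,\dots,a_k)$ such that the law $p_1(\cdot|a)$ differs from $p_1(\cdot|\bar a)$, where $\bar a=(a_k,\dots,a_k)$. Their log-ratio $r$ is bounded and is not almost everywhere constant. Put $\psi=r-\int r$ and $g(x)=\int\psi\log p_1(\cdot|x)$. Then $\Delta:=|g(a)-g(\bar a)|=\int\psi^2>0$. Let $P_\theta$ be given by (17), and put $\delta=\sup_x|g-P_\theta|$.

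For $0\le s\le t-k$, take the history that consists of $t-k-s$ zeros, then the block $a$, then $s$ further copies of $a_k$. The signature of $\gamma_1$ is
$$\exp((t-k-s)e_0)\otimes W\otimes\exp((s+1)e_0),$$
where $W$ does not depend on $s$. On these histories, $P_\theta-g(\bar a)$ is therefore a polynomial $q(s)$ of degree at most $L$. It satisfies $|q(0)|\ge\Delta-\delta$, and $|q(s)|\le\delta$ for all integers $k\le s\le t-k$.

Apply (16) to $q(k+\cdot)$ at $z=-k$, with $T=t-2k\ge t/2\ge L$. Since $2L\sqrt{k/T}\le k+L^2/T$, we get $\Delta-\delta\le C\delta e^{CL^2/t}$. Hence $\delta\ge ce^{-CL^2/t}$ for every $\theta$. It follows that $\|\psi\|_\infty\,\mathcal E(p)\ge ce^{-CL^2/t}$, and Lemma 3 completes the proof. ∎
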